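# Tight dimension-free bounds for approximate stationarity by incremental methods in nonsmooth convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Incremental methods for semi-infinite programming abandon the maximization over the index set once a violated constraint is found, and finish it only at nearly feasible points. We determine what this costs. Consider convex problems with $L$-Lipschitz data, a feasible starting point, and an objective that can decrease by at most $\Delta$. As in the bundle method of Pang, Lv and Wang, the goal is a point where the improvement function, restricted to the domain, has an $\varepsilon$-subgradient of norm at most $\eta$. For $\eta\le L/300$ and $\varepsilon\le\Delta/24$, the optimal worst-case number of oracle calls over all dimensions is $\Theta((L/\eta)^2(\Delta/\varepsilon)^{2/3})$. The lower bound holds for randomized methods, and a deterministic method attains it. With exact inner maximization at every trial point, $O((L/\eta)^2\log^5(\Delta/\varepsilon))$ calls suffice. For deterministic methods we also find the tight trade-off between calls and finished inner maximizations, provided at least a sufficiently large multiple of $\log(\Delta/\varepsilon)$ of the latter are allowed.

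**Keywords** Semi-infinite programming · Nonsmooth optimization · Improvement function · Incremental method · Oracle complexity

## 1 Introduction

Robust optimization, filter design and control lead to convex semi-infinite programs (SIPs)

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad h(x):=\max_{y\in Y}c(x,y)\le 0. \tag{1.1}$$

Here $X\subseteq\mathbf R^n$ is closed and convex, $Y$ is compact, $f$ and $c(\cdot,y)$ are convex, and $c(x,\cdot)$ is upper semicontinuous.

Evaluating $h$ is a global optimization problem, so many methods avoid doing it at every trial point. The incremental and partially inexact bundle methods of [7, 8] evaluate a max-function accurately only at promising points. Oracles with on-demand accuracy [15] formalize the same idea, and the cutting surface method of [12] accepts any violated constraint.

Pang, Lv and Wang [16] combined the incremental technique with the improvement function (see [17])

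$$H_x(z):=\max\{f(z)-f(x),\,h(z)\}.$$

Their method needs an accurate value of $h$ only at stabilized centers, which are nearly feasible. Their Theorem 4.1 assumes Lipschitz data bounded from below, but no bound on $X$ or on the multipliers. It asserts finite termination at a point $x$ such that $\partial_\varepsilon H_x(x)+N_X(x)$ contains a vector of norm at most $\eta$. No complexity bound is given.

We ask how fast any method with this access to the constraints can reach such a point. Let $L$ be the Lipschitz constant, let $x^0$ be feasible with $f(x^0)-\inf_Xf\le\Delta$, and put

$$Q:=(L/\eta)^2,\qquad T:=\Delta/\varepsilon .$$

For $\eta\le L/300$ and $T\ge24$ we prove the following bounds on the worst-case number of oracle calls over all dimensions. The methods are defined in Sect. 2, and $C_0$ is an absolute constant.

| Class of methods | Oracle calls |
|---|---|
| Incremental, deterministic or randomized | $\Theta(Q\,T^{2/3})$ |
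| Incremental and deterministic, finishing at most $s\ge C_0\log T$ inner maximizations | $\Theta(Q\,(T^{2/3}+T^2/s^2))$ |
| Exact inner maximization at every point | $O(Q\log^5T)$ |

Thus interrupting the inner maximization turns a polylogarithmic dependence on $T$ into a polynomial one. No choice of bundle, proximal parameter or descent test can prevent this. The method of [16] itself can need $\Omega(T)$ serious steps (Remark 1), so the exponent $2/3$ is also an improvement on it.

We know of no earlier lower bound for this oracle and stopping test. The closest results are the following.

- Grimmer and Jia [9] descend on $H_x$ for possibly nonconvex problems, with full evaluation of $h$. For convex data with $X=\mathbf R^n$, their result gives a bound for our test that is linear in $T$ up to a logarithm.
- Kornowski and Shamir [10] study Goldstein $(\delta,\eta)$-stationarity of unconstrained convex functions. They prove a lower bound $\Omega(Q)$ and an upper bound $\tilde O(Q(R/\delta)^{2/3})$, where $R$ is the distance to a minimizer. Their lower bounds grow at most logarithmically in $1/\delta$.
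- The exponent $2/3$ also governs ball optimization oracles [3]. There each local subproblem is solved in one call, whereas our lower bound multiplies the number of local subproblems by their cost $Q$.
- Dimension-free upper bounds for separation oracles are given in [4] in terms of an inscribed ball, which we do not assume.

Our hard problems start from Nemirovski's chain of affine functions [13, 14], with offsets as in [3] and a random rotation as in [18]. A chain alone does not give the result, since a tie among about $Q$ of its pieces is already stationary. The new ingredient is a second family of constraints that destroys these stationary points and reveals nothing new to an incremental method.

Sect. 2 fixes the model. Sect. 3 constructs the hard problems, and Sect. 4 derives the lower bounds. Sect. 5 gives the matching method and the comparison with exact inner maximization.

## 2 Preliminaries

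### 2.1 Concepts

Norms are Euclidean, $P_Z$ is the projection onto $Z$, and $a_+=\max\{a,0\}$. All implied constants are absolute.

**Assumption 1** The functions $f$ and $c(\cdot,y)$, $y\in Y$, are convex and $L$-Lipschitz on $\mathbf R^n$. A point $x^0\in X$ is given with $h(x^0)\le0$ and $f(x^0)-\inf_Xf\le\Delta$.

We call $x\in X$ *$(\eta,\varepsilon)$-stationary* if

$$H_x(z)\ge H_x(x)-\varepsilon-\eta\|z-x\|\qquad\text{for all }z\in X. \tag{2.1}$$

Note that $H_x(x)=h(x)_+$. The conclusion of [16, Theorem 4.1] implies (2.1) by the Cauchy–Schwarz inequality. By the sandwich theorem, (2.1) says exactly that $H_x$ plus the indicator function of $X$ has an $\varepsilon$-subgradient at $x$ of norm at most $\eta$.

### 2.2 Access to the inner subproblem

A method knows $X,Y,x^0,L,\Delta,\eta,\varepsilon$. A *call* at $x\in X$ returns $f(x)$, a subgradient of $f$, an index $y\in Y$, the value $c(x,y)$, and a subgradient of $c(\cdot,y)$, both subgradients being taken at $x$. There are two kinds of call.

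- In a *component call*, the method names $y$.
- In a *search call*, the method names a threshold $\tau$ and a precision $\omega\ge0$. The oracle chooses any $y$ such that

$$c(x,y)>\tau\qquad\text{or}\qquad c(x,y)\ge h(x)-\omega. \tag{2.2}$$

A search call is *complete* if the returned value satisfies $c(x,y)\le\tau$. In that case the inner maximization had to be finished, and $h(x)\le\tau+\omega$.

A method is *incremental* if all its thresholds satisfy $\tau\le3\varepsilon$. Apart from this, it may choose its calls and its output by any measurable, possibly randomized, rule. Only calls are counted. An upper bound must hold for every oracle obeying (2.2).

*Remark 1* Algorithm 1 of [16] has parameters $\delta\le\delta_0<\omega_0$ and $\omega\le\omega_0=\eta^2/(4\mu_0)<\varepsilon$. At a trial point rejected for infeasibility, its analysis uses only the inequality $c(x,\bar y)>\omega+\delta$. We therefore read its Step 3 as a search call with $\tau=\omega+\delta$, in line with the abstract of [16]. From a feasible start its centers satisfy $h<3\varepsilon$, so its Step 2 is a complete call with $\tau=3\varepsilon$. The algorithm is thus incremental in our sense.

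It can need $\Omega(T)$ serious steps. Take $X=\mathbf R$, $x^0=0$, $f(x)=\max\{-2\eta x,-\Delta\}$ and $c\equiv-\Delta$. Every step lies in $[0,2\eta/\mu_0]$ and lowers $f$ by at most $16\omega_0<16\varepsilon$. On the other hand, (2.1) with $z=\Delta/(2\eta)$ forces $f(x)\le-\Delta+2\varepsilon$ at a stationary $x\ge0$.

## 3 A family of hard problems

Fix integers $M,q\ge1$ and a number $P\ge7$, and put

$$N:=Mq,\qquad R:=50P\sqrt N.$$

Choose offsets $0<d_1\le\dots\le d_N\le P-7$ and a convex 2-Lipschitz function $\beta:\mathbf R\to\mathbf R$ such that

- **(A)** $\beta(-d_t)\le0$ for all $t$;
- **(B)** for each $p\in\mathbf R$, at most $24M$ indices $t$ satisfy $\beta(p-d_t)<p-d_t+9$.

Let $e_0,\dots,e_N$ be orthonormal vectors in $\mathbf R^n$. Write $\xi_t(x)=\langle e_t,x\rangle$ and $a_t(x)=\xi_0(x)/\sqrt q-d_t$. For $1\le t\le N$, define the *links* and *guards*

$$\ell_t(x):=a_t(x)-\xi_t(x),\qquad \gamma_t(x):=\Big(\frac1M\sum_{i=1}^t\big(\beta(a_i(x))-\xi_i(x)\big)_+^2\Big)^{1/2}-3,$$

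and let $\gamma_0\equiv-3$. List the constraints as

$$\phi_0(x):=\max\{\|x\|-R,-3\},\qquad \phi_{2t-1}:=\max\{\ell_t,-3\},\qquad \phi_{2t}:=\gamma_t .$$

Take $y_0=0$ and $y_i\in(\frac{i-1}{2N},\frac i{2N})$ for $1\le i\le 2N$. The problem has $X=\mathbf R^n$, $Y=[0,1]$, $x^0=0$ and

$$f(x):=\max\{-\xi_0(x),-P\sqrt q\},\qquad c(x,y):=\begin{cases}\phi_i(x),&y=y_i,\\-3,&\text{otherwise.}\end{cases} \tag{3.1}$$

Since $\phi_i\ge-3$, the function $c(x,\cdot)$ is upper semicontinuous. The vector $((\beta(a_i)-\xi_i)_+)_{i\le t}$ has nonnegative convex entries and is $(2\sqrt M+1)$-Lipschitz in $x$. Hence all functions in (3.1) are convex, 3-Lipschitz and bounded below. By (A), $h(0)<0$. Finally, $f(0)-\inf f=P\sqrt q$.

The *scan oracle* answers a search call with the smallest $y$ such that $c(x,y)>\tau$. If there is none, it returns the smallest exact maximizer. It always returns minimum-norm subgradients. It obeys (2.2) for every $\omega\ge0$, and its answer to a search call is always one of the $y_i$.

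The guards penalize points at which many links are nearly active. As a result, every stationary point involves the last direction $e_N$.

**Lemma 3.1** *Every $(\frac1{100\sqrt M},1)$-stationary point $x$ of (3.1) satisfies $\xi_N(x)>1$ and $\|x\|<R+3$.*

*Proof* Take any $x$ and put $v=h(x)_+$ and $I=\{t:\ell_t(x)>v-6\}$. If $t\in I$ and $\beta(a_t(x))\ge a_t(x)+9$, then $\beta(a_t(x))-\xi_t(x)>v+3$. Since $\gamma_N(x)\le v$, there are at most $M$ such indices. By (B), $|I|\le25M$.

We move away from $x$ in three steps. First let $x'=x+3e_0$. Each link increases by at most $3$, and $\gamma_N$ increases by at most $6\sqrt{N/(Mq)}=6$.

Second, put $r_t=(\beta(a_t(x'))-\xi_t(x'))_+$ and $\theta=\min\{1,9\sqrt M/\|r\|\}$, with $\theta=1$ if $r=0$. Let

$$z'=x'+6\sum_{t\in I}e_t+\theta\sum_{t=1}^Nr_te_t .$$

Then $\|z'-x\|\le3+30\sqrt M+9\sqrt M\le42\sqrt M$. For every $t$,

$$\ell_t(z')\le v-3,\qquad \gamma_t(z')\le\gamma_N(z')\le\max\{\gamma_N(x')-9,-3\}\le v-3 .$$

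Third, let $z=(1-\lambda)z'$, where $\lambda=0$ if $\|z'\|\le R-2$ and $\lambda=44\sqrt M/\|z'\|$ otherwise. In the latter case $\|z\|\le\|x\|-2$. So $\phi_0(z)\le v-2$ in both cases. The choice of $R$ gives $\lambda\le1/(P\sqrt q)\le1/7$. Links and guards are negative at the origin, so by convexity they are at most $(1-\lambda)(v-3)\le v-2$ at $z$. Likewise $f(z)\le(1-\lambda)f(z')\le f(z')+1$, and $f(z')=f(x')$. Altogether,

$$\|z-x\|\le86\sqrt M,\qquad h(z)\le v-2,\qquad f(z)\le f(x')+1 .$$

If $\xi_0(x)\le P\sqrt q-3$, then $f(z)-f(x)\le-2\le v-2$. If $v\ge3$, then $f(z)-f(x)\le1\le v-2$. In either case $H_x(z)\le H_x(x)-2$, so $x$ is not stationary.

A stationary $x$ therefore has $\xi_0(x)/\sqrt q>P-3$ and $h(x)<3$. The latter gives $\|x\|<R+3$ and $\ell_N(x)<3$. Hence

$$\xi_N(x)=a_N(x)-\ell_N(x)>(P-3-d_N)-3\ge1. \qquad\square$$

We now fix the scaling. Given $L,\Delta,\varepsilon$ and $\eta\le L/300$, put

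$$M:=\big\lfloor (L/(300\eta))^2\big\rfloor . \tag{3.2}$$

Replace each function $\psi$ in (3.1) by $x\mapsto3\varepsilon\,\psi(Lx/(9\varepsilon))$. The scaled problem satisfies Assumption 1 provided

$$P\sqrt q\le T/3 . \tag{3.3}$$

Thresholds at most $3\varepsilon$ correspond to thresholds at most $1$ in (3.1). An $(\eta,\varepsilon)$-stationary point corresponds to a $(3\eta/L,1/3)$-stationary point of (3.1), to which Lemma 3.1 applies. We may therefore work with (3.1) and $\tau\le1$.

## 4 Lower bound results

### 4.1 The total number of calls

In this subsection we choose

$$d_t=t/M,\qquad P=8q,\qquad \beta(a)=\max\{2a-5,-1\}. \tag{4.1}$$

Then $d_N=q\le P-7$, and (A) holds. Condition (B) holds because $\beta(a)<a+9$ only for $-10<a<14$.

A guard evaluated at a distant point could reveal many directions at once. The next lemma shows that the scan always stops before reaching such a guard.

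**Lemma 4.1** *Assume (4.1), $1\le k\le N$ and $\tau\le1$. Suppose that $\|x\|>R+1$, or that $|\xi_t(x)|\le1/(2M)$ for all $t\ge k$. Then the scan oracle's answer at $(x,\tau)$ does not change if all $\phi_i$ with $i\ge2k$ are replaced by $-3$.*

*Proof* This is clear if one of $\phi_0(x),\dots,\phi_{2k-1}(x)$ exceeds $\tau$, which includes the case $\|x\|>R+1$. Otherwise $\ell_k(x)\le1$, so $a_t(x)\le a_k(x)\le3/2$ for $t\ge k$. For these $t$ we have $\beta(a_t(x))-\xi_t(x)=-1-\xi_t(x)<0$, and hence $\gamma_t(x)=\gamma_{k-1}(x)$. For $t>k$,

$$\ell_t(x)\le a_k(x)-\frac1M+\frac1{2M}\le\ell_k(x).$$

Thus $\phi_i(x)\le\max_{j<2k}\phi_j(x)\le\tau$ for all $i\ge2k$. Both versions of the oracle return the first maximizer among $\phi_0,\dots,\phi_{2k-1}$. □

**Theorem 4.1** *Let $\eta\le L/300$ and $T\ge24$, and put*

$$N=\big\lfloor (L/(300\eta))^2\big\rfloor\,\big\lfloor(T/24)^{2/3}\big\rfloor .$$

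*There is an $n_0$, bounded by a polynomial in $N$, with the following property. For each $n\ge n_0$ and each randomized incremental method, there is a problem satisfying Assumption 1, with $X=\mathbf R^n$ and $Y=[0,1]$, on which the method, using the scan oracle, returns an $(\eta,\varepsilon)$-stationary point after fewer than $N$ calls with probability at most $1/4$. The problem has a compact feasible set and satisfies Slater's condition.*

*Proof* Use (3.2) and (4.1) with $q=\lfloor(T/24)^{2/3}\rfloor$, so that (3.3) holds. Let $n\ge n_0:=N+16M^2N^2(R+3)^2$. Fix $e_0$ and draw $e_1,\dots,e_N$ as a uniformly random orthonormal system in $e_0^\perp$. Independently, draw each $y_i$, $i\ge1$, uniformly from its interval.

Fix the method's random seed. We may assume that it makes exactly $N-1$ calls and then gives an output: pad shorter runs and cut off longer ones.

Consider a *truncated run*, in which the $k$th call is answered as if $\phi_i\equiv-3$ for all $i\ge2k$. Let $z^1,\dots,z^{N-1}$ be its query points and $z^N$ its output. The point $z^k$, and any index named at the $k$th call, depend only on $e_1,\dots,e_{k-1}$ and the $y_i$ with $i\le2k-3$. Almost surely, therefore, the $k$th call does not name any $y_i$ with $i\ge2k$.

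Given the same data, $e_t$ for $t\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k$. Chebyshev's inequality yields

$$\Pr\Big[\|z^k\|\le R+3\ \text{ and }\ |\xi_t(z^k)|>\frac1{2M}\Big]\le\frac{4M^2(R+3)^2}{n-N}\le\frac1{4N^2}.$$

With probability at least $3/4$, none of these events occurs for $1\le k\le t\le N$. In that case Lemma 4.1 and induction on $k$ show that the true run equals the truncated run. Its output has $\|z^N\|>R+3$ or $\xi_N(z^N)\le1/2$, so it is not stationary by Lemma 3.1.

Averaging over the seed and applying Fubini's theorem gives one problem on which the success probability is at most $1/4$. Its feasible set is compact because of $\phi_0$, and $h(0)<0$. □

*Remark 2* The cap $3\varepsilon$ is not essential. Suppose the thresholds are at most $\bar\tau$, where $3\varepsilon\le\bar\tau\le\Delta/8$. Applying the theorem with $\bar\tau/3$ in place of $\varepsilon$ gives the lower bound $\Omega(Q(\Delta/\bar\tau)^{2/3})$.

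### 4.2 Methods with few complete calls

Complete calls are the expensive ones. For deterministic methods, making fewer than about $T^{2/3}$ of them forces more calls in total.

**Theorem 4.2** *Let $\eta\le L/300$, let $s$ be an integer with $1\le s\le T/120$, and put*

$$N=\big\lfloor (L/(300\eta))^2\big\rfloor\,\big\lfloor(T/(120s))^2\big\rfloor .$$

*For each $n\ge2N+1$ and each deterministic incremental method, there is a problem satisfying Assumption 1, with $X=\mathbf R^n$ and $Y=[0,1]$, on which the method, using the scan oracle, makes at least $N$ calls, or makes more than $s$ complete calls, or returns a point that is not $(\eta,\varepsilon)$-stationary.*

*Proof* Use (3.2) with $q=\lfloor(T/(120s))^2\rfloor$, $P=40s$ and $\beta(a)=a+9$. Then (3.3) and (B) hold. Fix $e_0$. We choose the remaining data while the method runs.

Let $j$ count the complete calls so far, and let $k$ count the levels created so far. Both start at $0$. To *create level $k+1$* means the following:

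- set $d_{k+1}=10(j+1)$;
- choose a unit vector $e_{k+1}$ orthogonal to $e_0,\dots,e_k$ and to all query points so far, including the current one;
- choose $y_{2k+1}$ and $y_{2k+2}$ different from all indices named so far.

A component call is answered with $\phi_i$ if it names some $y_i$ with $i\le2k$, and with the constant $-3$ otherwise. A search call $(x,\tau)$ is answered by the first applicable rule below.

1. If one of $\phi_0(x),\dots,\phi_{2k}(x)$ exceeds $\tau$, return the index of the first that does.
2. If $\xi_0(x)/\sqrt q-10(j+1)>\tau$, create the next level and return the index of its link.
3. Return the index of the first maximizer among $\phi_0(x),\dots,\phi_{2k}(x)$. This call is complete.

Continue until the method stops, asks for an $N$th call, or has made $s+1$ complete calls. At most $N-1$ levels then exist. Create the remaining levels, choosing their vectors orthogonal also to the output if there is one. This is possible since $n\ge2N+1$. The offsets are nondecreasing and satisfy $10\le d_t\le10(s+2)\le P-7$, so (A) holds.

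We check that all answers agree with the scan oracle of the finished problem. This is immediate for component calls and for rules 1 and 2. When rule 3 is used, $\xi_0(x)/\sqrt q\le10(j+1)+1$, with $j$ taken before the call. Every level $t$ created later has $d_t\ge10(j+2)$ and $\xi_t(x)=0$. Thus $a_t(x)\le-9$, which gives $\phi_{2t-1}(x)=-3$ and $\gamma_t(x)=\gamma_k(x)$. So the answer is correct.

If the method stopped within both budgets, its output has $\xi_N=0$ and is not stationary by Lemma 3.1. □

## 5 Attainability of the bounds

Throughout this section $0<\eta\le L$ and $T\ge1$. Rescaling $x$, we take $L=1$ in the algorithms and proofs.

### 5.1 A matching incremental method

The method alternates long steps, which may raise the constraint violation slightly, with a local procedure that lowers it again. Trial points are convex combinations of the center and an auxiliary point, as in accelerated level methods [11]. The successive regularization is modelled on [2, 5], with the norm terms of Ekeland's principle [6].

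All search calls use the precision $\omega:=\varepsilon/8$. The objective is evaluated by component calls. Put

$$C:=\{x\in X:h(x)\le\omega\}.$$

We use the classical relaxation estimate [1]. If $Z$ is closed and convex, $z\in Z$, $\|g\|\le1$ and $\langle g,w-z\rangle\ge m>0$, then

$$\|P_Z(w-mg)-z\|^2\le\|w-mg-z\|^2\le\|w-z\|^2-m^2. \tag{5.1}$$

**Procedure Center$(u)$.** Let $Z=\{z\in X:\|z-u\|\le\varepsilon/\eta\}$ and $v=u$. Repeat the following $\lfloor4/\eta^2\rfloor+1$ times.

1. If $f(v)>f(u)-\omega$, take $g\in\partial f(v)$.
2. Otherwise make a search call at $v$ with $\tau=0$. If it is complete, return $v$. If not, let $g$ be the returned constraint subgradient.
3. Replace $v$ by $P_Z(v-4\omega g)$.

If no point has been returned, stop the whole method with output $u$.

**Lemma 5.1** *Let $u\in X$ and $h(u)\le3\omega$. Center$(u)$ makes $O(\eta^{-2})$ calls, at most one of them complete. If it stops the method, then $u$ is $(\eta,\varepsilon)$-stationary. Otherwise it returns $v\in C$ such that $F(v)\le F(u)-\omega/2$ whenever $F-f$ is $(\eta/16)$-Lipschitz.*

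*Proof* The counts are clear. A returned point has $h(v)\le\omega$, $f(v)\le f(u)-\omega$ and $\|v-u\|\le8\omega/\eta$, which gives the last claim.

Suppose that $u$ is not stationary, and take a point violating (2.1). If it lies outside $Z$, move it along the segment toward $u$ until its distance from $u$ is $\varepsilon/\eta$. By convexity we obtain $z\in Z$ with

$$H_u(z)\le H_u(u)-\varepsilon\le-5\omega .$$

Every $g$ used by the procedure then satisfies $\langle g,v-z\rangle\ge4\omega$. By (5.1) there are at most $(\varepsilon/\eta)^2/(4\omega)^2=4/\eta^2$ updates, so a point is returned. □

**Algorithm A**

**Step 0 (Initialization).** Choose $S\ge1$. Set $k=0$ and $F_{-1}=f$.

**Step 1 (New stage).** Set $D_k=2^{-k}\Delta$. If $D_k<\omega/2$, stop with output $x^k$. Otherwise set

$$\eta_k=\frac{2^{-k/4}\eta}{128},\qquad \alpha_k=\min\Big\{1,\frac{2^{k/4}}S\Big\},\qquad m_k=\min\Big\{\frac{D_k}8,\frac\omega{\alpha_k}\Big\},$$

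together with $F_k=F_{k-1}+\eta_k\|\cdot-x^k\|$ and $x=w=x^k$.

**Step 2 (Trial point).** Let $u=(1-\alpha_k)x+\alpha_kw$. If $F_k(u)>F_k(x)-\alpha_kD_k/4$, take $g\in\frac12\partial F_k(u)$ and go to Step 4. Otherwise make a search call at $u$ with $\tau=2\omega$. If it is not complete, let $g$ be the returned constraint subgradient and go to Step 4.

**Step 3 (Serious step).** Set $x=\mathrm{Center}(u)$ and go to Step 2.

**Step 4 (Null step).** Replace $w$ by $P_X(w-m_kg)$. If stage $k$ has now had more than $(D_k/(\eta_km_k))^2$ null steps, set $x^{k+1}=x$, increase $k$ by one and go to Step 1. Otherwise go to Step 2.

Since $\sum_k2^{-k/4}<8$, each $F_k-f$ is $(\eta/16)$-Lipschitz, and $\|g\|\le1$ in Step 4. In Step 3 we have $h(u)\le3\omega$, so Lemma 5.1 applies.

**Lemma 5.2** *Whenever Step 1 is entered,*

$$x^k\in C\qquad\text{and}\qquad F_{k-1}(x^k)\le\inf_CF_{k-1}+D_k. \tag{5.2}$$

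*In stage $k$, Center returns a point at most $4/\alpha_k$ times.*

*Proof* For $k=0$, (5.2) follows from Assumption 1. Suppose that it holds for $k$. The function $F_k$ is coercive on $X$, so it has a minimizer $z$ over $C$. Then

$$F_{k-1}(z)+\eta_k\|z-x^k\|=F_k(z)\le F_k(x^k)=F_{k-1}(x^k)\le F_{k-1}(z)+D_k .$$

Hence $\|z-x^k\|\le D_k/\eta_k$ and $F_k(x^k)-F_k(z)\le D_k$. By Step 2 and Lemma 5.1, each return from Center keeps $x$ in $C$ and lowers $F_k(x)$ by at least $\alpha_kD_k/4$. This proves the last claim.

Suppose that the stage ends with $F_k(x)-F_k(z)>D_k/2$. By monotonicity, this inequality held throughout the stage. At a null step put $u^*=(1-\alpha_k)x+\alpha_kz$. Then $u^*\in C$ and $u-u^*=\alpha_k(w-z)$.

If $g$ comes from $F_k$, then $F_k(u)-F_k(u^*)>\alpha_kD_k/4$, so $\langle g,w-z\rangle>D_k/8$. If $g$ comes from a constraint, then $c(u,y)-c(u^*,y)>2\omega-\omega$, so $\langle g,w-z\rangle>\omega/\alpha_k$.

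By (5.1), each null step lowers $\|w-z\|^2$ by at least $m_k^2$. Serious steps do not change $w$. There are therefore at most $(D_k/(\eta_km_k))^2$ null steps, which contradicts Step 4. So (5.2) holds for $k+1$. □

**Theorem 5.1** *Let Assumption 1 hold, with $\eta\le L$ and $T\ge1$. In every dimension, Algorithm A is incremental and returns an $(\eta,\varepsilon)$-stationary point $x$ with $h(x)<\varepsilon$. It makes $O(Q(S+T^2/S^2))$ calls, of which $O(S+\log T)$ are complete. For $S=T^{2/3}$ it makes $O(QT^{2/3})$ calls.*

*Proof* A stop inside Center is correct by Lemma 5.1. If the output $x^k$ of Step 1 were not stationary, Center$(x^k)$ would return a point of $C$ at which $F_{k-1}$ is lower by at least $\omega/2>D_k$. This contradicts (5.2). In both cases the output has $h\le3\omega<\varepsilon$.

The number $K$ of stages satisfies $2^K\le32T$. The number of serious steps is at most

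$$1+\sum_{k<K}4/\alpha_k\le1+4K+32S.$$

Each uses $O(Q)$ calls, at most two of them complete.

A null step uses at most two calls, neither of them complete. The number of null steps in stage $k$ is at most

$$1+\frac{64}{\eta_k^2}+\Big(\frac{D_k\alpha_k}{\eta_k\omega}\Big)^2=O\Big(Q\Big(2^{k/2}+2^{-k}\frac{T^2}{S^2}\Big)\Big).$$

The sum over $k<K$ is $O(Q(\sqrt T+T^2/S^2))$. Finally, $K=O(\sqrt T)$ and $\sqrt T\le T^{2/3}\le S+T^2/S^2$. □

**Corollary 5.1** *There is an absolute constant $C_0$ with the following property. Let $\eta\le L/300$, $T\ge24$, and let $s\ge C_0\log T$ be an integer. Consider deterministic incremental methods that, under Assumption 1, always find an $(\eta,\varepsilon)$-stationary point with at most $s$ complete calls. Their optimal worst-case number of calls over all dimensions is*

$$\Theta\big(Q\,(T^{2/3}+T^2/s^2)\big).$$

*Proof* For the upper bound, apply Theorem 5.1 with $S=\min\{T^{2/3},s/C_0\}$ and $C_0$ large enough. For the lower bound, combine Theorems 4.1 and 4.2. If $s>T/120$, then $T^2/s^2$ is bounded and Theorem 4.1 suffices. □

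### 5.2 Comparison with exact inner maximization

We finally show that the power of $T$ is caused by the interruption of the inner maximization.

**Theorem 5.2** *Let Assumption 1 hold, with $\eta\le L$ and $T\ge1$. In every dimension, a deterministic method using search calls with $\tau=+\infty$ and $\omega=0$ finds a feasible $(\eta,\varepsilon)$-stationary point in $O(Q\log^5(2T))$ calls.*

*Proof* Put

$$\zeta=\frac\varepsilon4,\quad K=\lceil\log_2(4T)\rceil,\quad D_k=2^{K-k}\zeta,\quad \rho=\frac\eta K,\quad \sigma=\frac\zeta{2K},$$

and let $\Phi_t=\max\{f-t,h\}$. A *record* is a tuple $(t,x^1,\dots,x^K)$ with $t\in[f(x^0)-\Delta,f(x^0)]$ and $x^k\in X$. Its entry $0$ is $t$, its entry $k\ge1$ is $x^k$, and its *value* is $\Phi_t(x^K)$. For $0\le k\le K$ define

$$G_k=\Phi_t+\rho\sum_{j=0}^{k-1}\|\cdot-x^j\|,\qquad \Gamma_k=G_k(x^k)-\inf_XG_k .$$

Since $\Phi_t(x^0)=f(x^0)-t$, we always have $\Gamma_0\le\Delta\le D_0$.

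*Extending a partial record.* Let $k<K$. As in Lemma 5.2, every $z\in X$ satisfies

$$\rho\|z-x^k\|\le\Gamma_k+G_{k+1}(z)-\inf_XG_{k+1}. \tag{5.3}$$

If $\Gamma_k\le2D_k$, the coercive function $G_{k+1}$ therefore has a minimizer over $X$ within distance $r=2D_k/\rho$ of $x^k$. For a 2-Lipschitz convex function with a minimizer within distance $r$ of the start, the best of $J$ projected subgradient iterates, the start included, has error at most $2r/\sqrt J$ [14]. So $O(\rho^{-2})$ calls give $x^{k+1}$ with $\Gamma_{k+1}\le D_{k+1}$ and $G_{k+1}(x^{k+1})\le G_k(x^k)$. Repeating this fills all the remaining entries in $O(K^3Q)$ calls.

Extend $t=f(x^0)$ to a record $A$. Its value is at most $G_K(x^K)\le G_0(x^0)=0$. Extend $t=f(x^0)-\Delta$ to a record $B$. Its value is nonnegative, because $f\ge t$ on $X$.

*Merging the two records.* For $k=0,\dots,K$ we perform a phase. At the start of phase $k$ the following will hold:

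- $A$ and $B$ agree in all entries before entry $k$;
- the value of $A$ is at most $0$, and that of $B$ is at least $-\sigma$;
- both records satisfy $\Gamma_j\le D_j+2k\sigma$ for all $j$, and hence $\Gamma_j\le2D_j$.

Keep the common entries, take the midpoint of the two $k$th entries, and extend. This preserves the bounds on $\Gamma_j$; for $j=k\ge1$ we use the convexity of the common function $G_k$. The new record replaces $A$ if its value is at most $0$, and replaces $B$ otherwise. Repeat until the $k$th entries are within $\sigma$ of each other if $k\in\{0,K\}$, or within $\sigma/\rho$ if $0<k<K$.

If $k<K$, finish the phase by overwriting entry $k$ of $B$ with that of $A$. For $j\le k$ the two records now have the same $\Gamma_j$. For $j>k$ the function $G_j$ of $B$ changes uniformly by at most $\sigma$, so $\Gamma_j$ changes by at most $2\sigma$. Overwriting changes the value of $B$ only when $k=0$. That value is then nonnegative beforehand and changes by at most $\sigma$. So the three properties hold at the start of the next phase.

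*The output.* After phase $K$, let $x$ be the last entry of $A$. Since $\Phi_t$ is 1-Lipschitz, $-2\sigma\le\Phi_t(x)\le0$. Thus $h(x)\le0$, $f(x)\le t$ and $H_x(x)=0$. The function $G_K-\Phi_t$ is $\eta$-Lipschitz, so every $z\in X$ satisfies

$$H_x(z)\ge\Phi_t(z)\ge\Phi_t(x)-\Gamma_K-\eta\|z-x\|\ge-3\zeta-\eta\|z-x\| .$$

This proves (2.1).

*The cost.* Initially the entries $t$ differ by $\Delta$. By (5.3), at the start of phase $k\ge1$ the $k$th entries differ by $O(D_0/\rho)$. Each phase $k<K$ therefore needs $O(\log(D_0/\sigma))=O(K)$ extensions. Phase $K$ needs $O(K+\log(1/\rho))$ single calls. The total is $O(K^5Q)$. □

*Remark 3* The lower bounds use a dimension that grows polynomially with $Q$ and $T$, and constraints that are only upper semicontinuous in $y$, as [16] allows. They make no claim about fixed dimension or about index sets with a known modulus of continuity. We do not know whether the term $QT^2/s^2$ in Corollary 5.1 is necessary for randomized methods.
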